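# Multiobjective Control-Approximation Problems – Strong Duality Without Interior Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanka's strong duality theorem for convex multiobjective control-approximation problems needs a Slater point, and hence a constraint cone with interior points. We keep his dual problem and admit closed generating cones in Banach spaces. Suppose that the dual cone has a bounded base, as for $C_0(\Omega)$. Then every feasible right-hand side has a dense set of relaxation directions along which strong duality holds at all properly efficient solutions simultaneously, for every positive step that leaves the right-hand side nonzero. Interior points are such directions, so Wanka's theorem is included. If the dual cone has no bounded base, there is a bicriteria problem for which this conclusion fails at every feasible right-hand side. For $m$ objectives, the positive cone of $L^q$, $1\le q<\infty$, and a dense set of feasible right-hand sides, a gap $\varepsilon$ is reached with multipliers of norm $O(\varepsilon^{-(m-1)/(2q)})$, uniformly on bounded sets of properly efficient values. This exponent is optimal for $m\ge2$.

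**Key Words.** Multiobjective optimization, control-approximation problem, strong duality, cones with empty interior, variational principles, optimality conditions.

## 1. Introduction

We study the simultaneous minimization of the objectives
$$F_i(x,u)=\langle l_i^*,u\rangle+\alpha_i^{n_i}\|x_i-S_iu\|^{n_i},\qquad i=1,\dots,m,$$
over states $x_i$ and controls $u$. The restrictions include an inequality $Bu+Cv+f\le0$ with respect to a cone $K$. Point-objective location problems (Ref. 1) and linear vector optimization problems are of this form.

Wanka (Ref. 2, Theorem 4.1) constructed a vector dual problem. He proved that every properly efficient value is the value of an efficient dual solution, provided that $f\neq0$ and $B\bar u+C\bar v+f\in-\operatorname{int}K$ at some admissible point. The second assumption excludes the positive cones of $c_0$ and, in infinite dimensions, of $L^q$ with $q<\infty$.

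Later work covers gauges (Ref. 3) and general convex vector problems (Ref. 4). The Slater condition has been replaced by generalized interior and closedness conditions (Refs. 4–6). Sequential multipliers (Refs. 7, 8) and finite-dimensional extended duals (Refs. 9, 10) need no regularity, but they change the dual problem. For one scalar problem, multipliers are characterized by stability (Ref. 11).

The closest result in the absence of regularity is the Brøndsted–Rockafellar theorem (Ref. 12). For one weight vector with a proper lower semicontinuous value function, it yields multipliers on a dense set of feasible right-hand sides. That set depends on the weight and may be meagre, a phenomenon also known in equilibrium theory (Ref. 13). An efficient frontier usually involves uncountably many weights, so it remains unclear whether any right-hand side serves all of them.

We settle this question for closed generating cones in Banach spaces. By Theorem 4.1, such right-hand sides exist for all problems exactly when the dual cone has a bounded base. In that case they fill whole rays, whose directions take over the role of interior points. No compactness, reflexivity or closedness of the image set is assumed. Theorems 5.1 and 5.2 give the optimal growth rate of approximate multipliers in $L^q$, where exact multipliers may fail. To our knowledge these results are new.

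The directions in Theorem 4.1 depend on the problem, and we do not claim strong duality at every feasible right-hand side. Example 4.1 shows that both restrictions are unavoidable. It also shows that the theorem applies where no right-hand side satisfies any constraint qualification that is independent of the objective.

The bounded base property occurs in the work of Asimow and Wickstead on ordered Banach spaces (Refs. 14, 15). Our iterations are modelled on Ekeland's principle (Ref. 16), with monotonicity replacing semicontinuity as in Ref. 17. Describing a convex surface by projections of exterior points is Dudley's device (Ref. 18).

## 2. Problem Formulation

Let $U,Y,X_1,\dots,X_m$ be real normed spaces. Let $\hat K\subseteq U$ and $K_0\subseteq Y$ be closed convex cones, and let $W_i\subseteq X_i$ be nonempty closed convex sets. Further, let $\alpha_i\ge0$, $n_i\ge1$, $l_i^*\in U^*$, $S_i\in L(U,X_i)$, $B\in L(U,Z)$ and $C\in L(Y,Z)$. We call these objects the *data*.

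Throughout, $Z\ne\{0\}$ is a real Banach space ordered by a closed convex cone $K$ with $K-K=Z$. The dual cone $K^*$ orders $Z^*$. By the Krein–Šmulian theorem (cf. Ref. 19), there is $\kappa>0$ such that
$$\text{every }z\in Z\text{ has a majorant }h\in K\text{ with }\|h\|\le\kappa\|z\|.\tag{1}$$
For $0\le\beta\le\gamma$ in $Z^*$ we then have $\langle\beta,z\rangle\le\langle\beta,h\rangle\le\langle\gamma,h\rangle$. Hence
$$0\le\beta\le\gamma\quad\Longrightarrow\quad\|\beta\|\le\kappa\|\gamma\|.\tag{2}$$
On $\mathbb R^m$, inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)^T$.

Put $D=W_1\times\dots\times W_m\times\hat K\times K_0$. For $w=(x,u,v)$ write $Tw=Bu+Cv$ and $F(w)=(F_1(x,u),\dots,F_m(x,u))^T$. The primal problem is
$$(P_f)\qquad F(w)\to\text{v-min},\qquad w\in A(f)=\{w\in D:\ Tw+f\le0\}.$$
We call $f$ *feasible* if $A(f)\neq\emptyset$. The feasible right-hand sides form a convex set containing $-K$.

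**Definition 2.1.** A point $\bar w\in A(f)$ is *properly efficient* if it minimizes $\lambda^TF$ over $A(f)$ for some $\lambda>0$.

For $p_i^*\in X_i^*$ put
$$a_i(p_i^*)=\inf_{x_i\in W_i}n_i\alpha_i\langle p_i^*,x_i\rangle,\qquad
\psi_i(p_i^*)=\begin{cases}(n_i-1)\|p_i^*\|^{n_i/(n_i-1)}&\text{if }n_i>1,\ \alpha_i>0,\\0&\text{otherwise.}\end{cases}$$
The dual problem of Ref. 2 is
$$(P_f^*)\qquad G(p^*,\delta^*)\to\text{v-max},\qquad (p^*,\delta^*)\in\hat B,$$
where $p_i^*\in X_i^*$, $\delta_i^*\in Z^*$ and
$$G_i(p^*,\delta^*)=a_i(p_i^*)-\psi_i(p_i^*)-\langle\delta_i^*,f\rangle .$$
A point belongs to $\hat B$ if $\|p_i^*\|\le1$ whenever $n_i=1$, and if there is $\lambda>0$ with $\lambda^T\mathbf 1=1$ such that
$$\gamma:=-\sum_i\lambda_i\delta_i^*\in K^*,\qquad C^*\gamma\in K_0^*,\qquad u^*:=\sum_i\lambda_i(l_i^*-n_i\alpha_iS_i^*p_i^*)+B^*\gamma\in\hat K^*.\tag{3}$$
We call $(\lambda,\gamma)$ a *multiplier pair* of this point. Efficiency in $(P_f^*)$ means Pareto maximality.

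**Definition 2.2.** A feasible $f$ is *regular* if for every properly efficient solution $\bar w$ of $(P_f)$ there is an efficient solution $(p^*,\delta^*)$ of $(P_f^*)$ with $F(\bar w)=G(p^*,\delta^*)$. A vector $k\in K$ is a *regularizing direction* at a feasible $f_0$ if $f_0-tk$ is regular for every $t>0$ with $f_0-tk\ne0$.

The Slater right-hand sides are exactly the vectors $f_0-k$ with $f_0$ feasible and $k\in\operatorname{int}K$. Wanka's theorem therefore says that interior points are regularizing directions.

**Definition 2.3.** The cone $K^*$ has a *bounded base* if there is $e\in Z^{**}\setminus\{0\}$ with
$$\|\gamma\|\le\langle e,\gamma\rangle\qquad\text{for all }\gamma\in K^*.\tag{4}$$

Condition (4) holds if $K$ has an interior point, with $e$ a multiple of that point. It holds for $c_0$ and $C_0(\Omega)$, with $e$ the total mass. More generally, it holds for the self-adjoint part of every $C^*$-algebra, with $e$ the unit of the bidual. It fails for infinite-dimensional $L^q$ with $q<\infty$, since the average of $n$ disjoint positive unit functionals has norm $n^{-1/q}$.

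## 3. Weak Duality and Multipliers

For $\lambda\ge0$ and $\gamma\in K^*$ let
$$d_f(\lambda,\gamma)=\inf_{w\in D}\{\lambda^TF(w)+\langle\gamma,Tw+f\rangle\}.$$
The first lemma connects $(P_f^*)$ with this function. It is essentially contained in the proofs of Ref. 2.

**Lemma 3.1.**

(a) If $(p^*,\delta^*)\in\hat B$ has the multiplier pair $(\lambda,\gamma)$, then
$$\lambda^TG(p^*,\delta^*)\le d_f(\lambda,\gamma)\le\lambda^TF(w)\qquad\text{for all }w\in A(f).$$
In particular, $(p^*,\delta^*)$ is efficient if its value belongs to $F(A(f))$.

(b) Let $f\ne0$, $\lambda>0$, $\lambda^T\mathbf 1=1$ and $\gamma\in K^*$. Every $y\in\mathbb R^m$ with $\lambda^Ty=d_f(\lambda,\gamma)$ is the value of a point of $\hat B$ with multiplier pair $(\lambda,\gamma)$.

**Proof.** (a) We may assume that $G(p^*,\delta^*)$ is finite. For $w\in D$ and $r_i=x_i-S_iu$ we have
$$\begin{aligned}\lambda^TF(w)+\langle\gamma,Tw+f\rangle-\lambda^TG={}&\sum_i\lambda_i\big[\alpha_i^{n_i}\|r_i\|^{n_i}-n_i\alpha_i\langle p_i^*,r_i\rangle+\psi_i(p_i^*)\big]\\&+\sum_i\lambda_i\big[n_i\alpha_i\langle p_i^*,x_i\rangle-a_i(p_i^*)\big]+\langle u^*,u\rangle+\langle C^*\gamma,v\rangle .\end{aligned}\tag{5}$$
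Every term on the right is nonnegative, by Young's inequality and (3). Also $\langle\gamma,Tw+f\rangle\le0$ on $A(f)$. This gives both inequalities. Applied to a dominating dual point and its own multiplier pair, they give the efficiency assertion.

(b) Write $d=d_f(\lambda,\gamma)$. In the infimum defining $d$, replace $x_i-S_iu$ by $x_i-S_iu+z_i$. The resulting function of $(z_i)\in\prod X_i$ is convex, finite at $0$ and bounded above near $0$. It therefore has a subgradient $(\xi_i^*)$ at $0$. With $s_i=x_i-S_iu+z_i$ we obtain
$$\sum_i\big[\lambda_i\alpha_i^{n_i}\|s_i\|^{n_i}-\langle\xi_i^*,s_i\rangle+\langle\xi_i^*,x_i\rangle\big]+\Big\langle\sum_i(\lambda_il_i^*-S_i^*\xi_i^*)+B^*\gamma,u\Big\rangle+\langle C^*\gamma,v\rangle+\langle\gamma,f\rangle\ge d$$
for all $w\in D$ and $s_i\in X_i$.

The variables are separated, so each partial infimum is finite. In particular, $\xi_i^*=0$ if $\alpha_i=0$. Write $\xi_i^*=\lambda_in_i\alpha_ip_i^*$, with $p_i^*=0$ if $\alpha_i=0$. Finiteness gives $\|p_i^*\|\le1$ for $n_i=1$ and the cone conditions in (3). The infimum over $s_i$ is $-\lambda_i\psi_i(p_i^*)$.

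Thus $\delta_i^*=-\gamma$ defines a point of $\hat B$ whose value $y^0$ is finite and satisfies $\lambda^Ty^0\ge d$. By (a), $\lambda^Ty^0=d$. Choose $\zeta\in Z^*$ with $\langle\zeta,f\rangle=1$, and replace $\delta_i^*$ by $-\gamma+(y_i^0-y_i)\zeta$. This leaves $\sum_i\lambda_i\delta_i^*$ unchanged and turns the value into $y$. □

We shall obtain multipliers from distance functions. Put
$$\mathcal P(f)=\operatorname{cl}\big(F(A(f))+\mathbb R^m_+\big),\qquad\rho_c(f)=\operatorname{dist}(c,\mathcal P(f)),\quad c\in\mathbb R^m,$$
with $\rho_c(f)=+\infty$ for infeasible $f$. Convexity of $F$ and $D$ gives
$$(1-s)\mathcal P(f)+s\mathcal P(f')\subseteq\mathcal P((1-s)f+sf'),\qquad0<s<1.\tag{6}$$
Hence $\rho_c$ is convex. It is also increasing in $f$ and, for feasible $f$, 1-Lipschitz in $c$.

Fix a feasible $f$. For $c\notin\mathcal P(f)$, let $y(c)$ be the projection of $c$ onto $\mathcal P(f)$, and put $\lambda(c)=(y(c)-c)/\rho_c(f)$. This unit vector depends continuously on $c$. It is nonnegative because $\mathcal P(f)+\mathbb R^m_+=\mathcal P(f)$.

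**Lemma 3.2.** Let $\nu$ be a probability measure on a compact set disjoint from $\mathcal P(f)$. Suppose that
$$\int\big(\rho_c(f)-\rho_c(f-h)\big)\,d\nu(c)\le L\|h\|\qquad\text{for all }h\in K.$$
Put $\bar\lambda=\int\lambda(c)\,d\nu$. Then there is $\gamma\in K^*$ with $\|\gamma\|\le\kappa L$ and
$$d_f(\bar\lambda,\gamma)\ge\int\lambda(c)^Ty(c)\,d\nu .$$

**Proof.** The function $\varphi=\int\rho_c\,d\nu$ is convex and increasing. Applying (1) to $-z$ gives $\varphi(f+z)\ge\varphi(f)-\kappa L\|z\|$ for all $z\in Z$. By the Hahn–Banach sandwich theorem, $\varphi$ has a subgradient $\gamma$ at $f$ with $\|\gamma\|\le\kappa L$. Monotonicity gives $\gamma\in K^*$.

Let $w\in D$ and $f'=-Tw$, so that $F(w)\in\mathcal P(f')$. By (6), for $0<s<1$,
$$\varphi(f)-s\langle\gamma,Tw+f\rangle\le\varphi((1-s)f+sf')\le\int\big|y(c)-c+s(F(w)-y(c))\big|\,d\nu .$$
Subtract $\varphi(f)$, divide by $s$ and let $s\downarrow0$. Dominated convergence yields
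$$-\langle\gamma,Tw+f\rangle\le\int\lambda(c)^T(F(w)-y(c))\,d\nu .$$
Taking the infimum over $w$ proves the assertion. □

## 4. Strong Duality

The following theorem is our main result.

**Theorem 4.1.** For a closed generating convex cone $K$ in a Banach space $Z\neq\{0\}$, the following statements are equivalent.

(i) $K^*$ has a bounded base.

(ii) For all data and every feasible $f_0$, the regularizing directions at $f_0$ are dense in $K$.

(iii) For all data with $m=2$, at least one feasible right-hand side is regular.

If $\operatorname{int}K\ne\emptyset$, then (i) holds and every interior point is a regularizing direction at every feasible $f_0$.

If (i) fails, there are data with $m=2$ such that, for every feasible $f$, the problem $(P_f)$ has uncountably many properly efficient values and only countably many of them belong to $G(\hat B)$.

The proof rests on a variational principle for a whole family of functions. Let $\mathcal C$ be the set of bounded, concave, increasing functions $g:K\to\mathbb R$, with the supremum norm. We call $g$ *calm at* $k\in K$ if for some $L$
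$$g(k+h)\le g(k)+L\|h\|\qquad\text{for all }h\in K.$$
Assume (4). We say that $g$ is *$(L,\varepsilon)$-supported at* $k$ if there is $\beta\in K^*$ with $\langle e,\beta\rangle\le L$ and
$$g(k+h)\le g(k)+\langle\beta,h\rangle+\varepsilon\qquad\text{for all }h\in K.$$
The next lemma reduces $\varepsilon$ by one small step that is common to all functions. The constant $L$ increases only by an additive term, which allows the step to be repeated infinitely often.

**Lemma 4.1.** Assume (4). Let $\mathcal G\subseteq\mathcal C$ be totally bounded, $k\in K$ and $\tau,\varepsilon'>0$. Then there is $k'\in k+K$ with $\|k'-k\|\le\tau\|e\|$ and the following property. Whenever $g\in\mathcal G$ is $(L,\varepsilon)$-supported at $k$, it is $\big(L+(\varepsilon+\varepsilon')/\tau,\ \varepsilon'\big)$-supported at $k'$.

**Proof.** Choose an $\varepsilon'/3$-net $g_1,\dots,g_n$ in $\mathcal G$. For $\gamma\in K^*$ put
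$$g_i^\sharp(\gamma)=\sup_{h\in K}\{g_i(k+h)-g_i(k)-\langle\gamma,h\rangle\}\in[0,\infty).$$
Choose $\gamma_i\in K^*$ such that
$$g_i^\sharp(\gamma_i)+\tau\langle e,\gamma_i\rangle\le g_i^\sharp(\gamma)+\tau\langle e,\gamma\rangle+\frac{\varepsilon'}{6n}\qquad\text{for all }\gamma\in K^*.\tag{7}$$
Let $\bar\gamma=\sum_i\gamma_i$ and $r=\tau\|e\|$. On $Z^n$ define
$$\omega(z)=\sup\Big\{\sum_i\big(g_i(k+h_i)-g_i(k)\big)-\langle\bar\gamma,h\rangle:\ h_i\in K,\ h\in Z,\ \|h\|\le r,\ h_i\le h+z_i\Big\}.$$
This function is concave and bounded above. If $\kappa\sum_i\|z_i\|\le r$, we may take $h_i=0$ and let $h$ be a sum of majorants of the vectors $-z_i$ from (1). Hence $\omega$ is bounded below near $0$, and it has a supergradient $(\eta_1,\dots,\eta_n)$ at $0$.

Inserting $z_i=h_i-h+s_i$ gives
$$\sum_i\big(g_i(k+h_i)-g_i(k)\big)-\langle\bar\gamma,h\rangle\le\omega(0)+\sum_i\langle\eta_i,h_i-h+s_i\rangle$$
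for all $h_i,s_i\in K$ and $\|h\|\le r$. Thus $\eta_i\in K^*$. Taking $s_i=0$ and the supremum over $h_i$ and $h$, and then using (7), we get
$$\begin{aligned}\omega(0)&\ge\sum_ig_i^\sharp(\eta_i)+r\Big\|\sum_i\eta_i-\bar\gamma\Big\|\\
&\ge\sum_i\big(g_i^\sharp(\eta_i)+\tau\langle e,\eta_i\rangle-\tau\langle e,\gamma_i\rangle\big)\ \ge\ \sum_ig_i^\sharp(\gamma_i)-\frac{\varepsilon'}6 .\end{aligned}$$

In the definition of $\omega(0)$ we have $0\le h_i\le h$. By monotonicity we may replace each $h_i$ by $h$. So there is $h\in K$ with $\|h\|\le r$ and
$$\sum_i\big(g_i(k+h)-g_i(k)-\langle\gamma_i,h\rangle\big)\ge\sum_ig_i^\sharp(\gamma_i)-\frac{\varepsilon'}3 .$$
The $i$-th term on the left is at most $g_i^\sharp(\gamma_i)$. Consequently it is at least $g_i^\sharp(\gamma_i)-\varepsilon'/3$.

Put $k'=k+h$. For every $h'\in K$,
$$g_i(k'+h')\le g_i(k)+\langle\gamma_i,h+h'\rangle+g_i^\sharp(\gamma_i)\le g_i(k')+\langle\gamma_i,h'\rangle+\varepsilon'/3 .$$
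Now let $g\in\mathcal G$, and choose $i$ with $\|g-g_i\|_\infty\le\varepsilon'/3$. Then
$$g(k'+h')\le g(k')+\langle\gamma_i,h'\rangle+\varepsilon'.$$
If $g$ is $(L,\varepsilon)$-supported at $k$ by $\beta$, then $g_i^\sharp(\beta)\le\varepsilon+2\varepsilon'/3$. So (7) gives $\tau\langle e,\gamma_i\rangle\le\tau L+\varepsilon+\varepsilon'$. □

**Lemma 4.2.** Assume (4), and let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be totally bounded subsets of $\mathcal C$. Then the points at which all members of $\bigcup_j\mathcal G_j$ are calm form a dense subset of $K$.

**Proof.** Let $k_1\in K$ and $\sigma>0$. Put $\tau_j=2^{-j}\sigma/\|e\|$ and $\varepsilon_j=2^{-j}\tau_j$. Obtain $k_{j+1}$ from $k_j$ by Lemma 4.1, applied with $\mathcal G_j$, $\tau_j$ and $\varepsilon'=\varepsilon_{j+1}$. The sequence converges to some $k$ with $\|k-k_1\|\le\sigma$. Since $K$ is closed, $k\ge k_j$ for all $j$.

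A function $g\in\mathcal G_N$ is $(0,2\|g\|_\infty)$-supported at $k_N$. It is therefore $(L,\varepsilon_{N+1})$-supported at $k_{N+1}$ for some finite $L$. Each later step $j$ increases the first constant by $(\varepsilon_j+\varepsilon_{j+1})/\tau_j\le2^{1-j}$. Hence $g$ is $(L+2,\varepsilon_j)$-supported at $k_j$ for all $j>N$.

By (4) and monotonicity, for $h\in K$,
$$g(k+h)\le g(k_j)+(L+2)\|k-k_j+h\|+\varepsilon_j\le g(k)+(L+2)\|k-k_j+h\|+\varepsilon_j .$$
Let $j\to\infty$. □

**Proof of Theorem 4.1.** For a feasible $f_0$, $c\in\mathbb R^m$ and $t>0$, define
$$g_{c,t}(h)=\rho_c(f_0)-\rho_c(f_0-th),\qquad h\in K.\tag{8}$$
Then $g_{c,t}\in\mathcal C$, $g_{c,t}(0)=0$ and $0\le g_{c,t}\le\rho_c(f_0)$. Concavity gives
$$g_{c,t}(sh)\le s\,g_{c,t}(h)\qquad\text{for }s\ge1.\tag{9}$$

*Step 1. If all $g_{c,t}$ are calm at $k$, then $k$ is regularizing.* Let $f=f_0-tk\ne0$. Let $\bar w$ be properly efficient for $(P_f)$ with a weight $\lambda>0$, $|\lambda|=1$. For $c=F(\bar w)-\lambda$ we have $c\notin\mathcal P(f)$, $y(c)=F(\bar w)$ and $\lambda(c)=\lambda$.

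Calmness of $g_{c,t}$ at $k$ gives the hypothesis of Lemma 3.2 for the point mass at $c$. So $d_f(\lambda,\gamma)\ge\lambda^TF(\bar w)$ for some $\gamma\in K^*$. Equality holds because $\bar w\in A(f)$. After rescaling $(\lambda,\gamma)$, Lemma 3.1 provides an efficient dual solution with value $F(\bar w)$.

*Step 2. (i) implies (ii).* We have $\|g_{c,t}-g_{c',t}\|_\infty\le2|c-c'|$. By (9), $g_{c,t}\le g_{c,t'}\le(t'/t)g_{c,t}$ for $t\le t'$. Thus $(c,t)\mapsto g_{c,t}$ is continuous in the supremum norm, and the sets
$$\mathcal G_j=\{g_{c,t}:\ |c|\le j,\ 1/j\le t\le j\}$$
are compact. Now apply Lemma 4.2 and Step 1.

*Step 3. Interior points.* Suppose that $K$ contains the closed ball of radius $r>0$ about $k$. Then $r\|\gamma\|\le\langle\gamma,k\rangle$ on $K^*$, which gives (i). Moreover, $h\le(\|h\|/r)k$ for every $h$. By (9),
$$g_{c,t}(k+h)\le(1+\|h\|/r)\,g_{c,t}(k),$$
so Step 1 applies to $k$.

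*Step 4. (ii) implies (iii).* Take $f_0=0$ and a nonzero regularizing direction.

*Step 5. The case where (i) fails.* The origin then lies in the norm closure of the convex hull of $\{\gamma\in K^*:\|\gamma\|=1\}$, since otherwise separation in $Z^*$ would give (4). Hence, for each $j\ge1$, there are finitely many $\eta_{j,i}\in K^*$ of norm $j$ that have a convex combination of norm at most $2^{-j}$. For each $j$ choose pairwise distinct numbers $\theta_{j,i}\in[0,2^{-j}]$, and define
$$\phi(z,s)=\sum_{j\ge1}\max_i\big(\theta_{j,i}s-\langle\eta_{j,i},z\rangle\big),\qquad z\in K,\ s\ge0 .$$
The $j$-th term lies between $-2^{-j}\|z\|$ and $2^{-j}s$. So $\phi$ is finite, continuous and sublinear. It decreases in $z$ and increases in $s$.

Take $Y=\{0\}$, $U=Z\times\mathbb R^2$ and
$$\hat K=\{(z,s,r):z\in K,\ s\ge0,\ r\ge\phi(z,s)\},\qquad B(z,s,r)=z,\qquad F(z,s,r)=(-s,\ r+s^2)^T.$$
The objective has the required form, with $X_i=\mathbb R$, $W_i=\{0\}$, $S_iu=s$, $n_i=2$, $\alpha_1=0$ and $\alpha_2=1$.

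A right-hand side $f$ is feasible exactly when $b=-f\in K$. Every efficient value is then the value of one of the points $u_s=(b,s,\phi(b,s))$, $s\ge0$. For $s>0$, the convex function $s\mapsto s^2+\phi(b,s)$ has a positive subgradient $\lambda_1$. So $u_s$ is properly efficient, with weight $(\lambda_1,1)$.

For all but countably many $s$, the maximum in every term of $\phi(b,s)$ is attained at a single index $i(j)$. Fix such an $s$. Suppose that $F(u_s)$ is the value of a dual point with multiplier pair $(\lambda,\gamma)$. Lemma 3.1(a) gives $\lambda^TF(u_s)\le d_f(\lambda,\gamma)$. Testing this infimum with $(b+th,s,\phi(b+th,s))$, where $h\in K$ and $t>0$, yields
$$\lambda_2\big(\phi(b,s)-\phi(b+th,s)\big)\le t\langle\gamma,h\rangle .$$
Fix $j$. For small $t$, the $j$-th term of $\phi$ decreases by exactly $t\langle\eta_{j,i(j)},h\rangle$, and no other term increases. Therefore $0\le\lambda_2\eta_{j,i(j)}\le\gamma$. By (2), $\lambda_2j\le\kappa\|\gamma\|$ for all $j$, which is impossible.

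This proves the last assertion of the theorem and shows that (iii) implies (i). □

**Remark 4.1.** Step 3 does not use completeness, because an interior point gives (1) directly. Thus the strong duality theorem of Ref. 2 is recovered in normed spaces as well. Moreover, the form of $F$ enters Steps 1–3 only through Lemma 3.1. These steps therefore give Lagrange multipliers at all properly efficient solutions of any problem with a convex set $D$, convex real objectives and a $K$-convex constraint map $T$.

**Example 4.1.** Let $Z=c_0$ with its positive cone, $U=\hat K=\ell^2$, $Y=\{0\}$, and let $B$ be the embedding. Take $m=1$ and $F(u)=\|x-u\|^2$ with a fixed $x\in\ell^2$.

For feasible $f=-b$, the solution is $\min(x,b)$, and the only candidate for a multiplier is $2(x-b)^+$. So a multiplier exists exactly when $(x-b)^+\in\ell^1$. This has two consequences.

1. Given any feasible $f$, choose indices $\iota_1<\iota_2<\cdots$ with $|b_{\iota_j}|\le2^{-j}$. Put $x_{\iota_j}=1/j$ and let the other coordinates vanish. Then there is no multiplier. Thus no right-hand side satisfies a condition that guarantees multipliers for all objectives. The same holds for conditions guaranteeing multipliers for all continuous linear perturbations of a given $F$, since such perturbations only change $x$ and add a constant. Theorem 4.1 nevertheless applies to every $x$.

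2. Let $x=(1/n)$ and $f_0=0$. Every $k\in K$ with $nk_n\to\infty$ is regularizing, whereas the quasi-interior point $(1/n^2)$ is not. The sets $\{b\in K:\|(x-b)^+\|_1\le N\}$ are closed and contain no finitely supported sequence. So the regularizing directions are meagre in $K$, and "dense" cannot be replaced by "residual" in (ii).

The optimality conditions of Ref. 2 extend to the new right-hand sides.

**Theorem 4.2.** Let $f$ be regular, for instance $f=f_0-tk\ne0$ with $t>0$ and $k$ as in Theorem 4.1(ii). A point $w=(x,u,v)\in A(f)$ is properly efficient if and only if some $(p^*,\delta^*)\in\hat B$, with multiplier pair $(\lambda,\gamma)$ and $u^*$ as in (3), satisfies:

i) $n_i\alpha_i\langle p_i^*,x_i-S_iu\rangle=\alpha_i^{n_i}\|x_i-S_iu\|^{n_i}+\psi_i(p_i^*)$ for all $i$;

ii) $n_i\alpha_i\langle p_i^*,x_i\rangle=a_i(p_i^*)$ for all $i$;

iii) $\langle u^*,u\rangle=\langle C^*\gamma,v\rangle=\langle\gamma,Bu+Cv+f\rangle=0$.

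**Proof.** By (5), these conditions are equivalent to $\lambda^TF(w)=\lambda^TG(p^*,\delta^*)$. Necessity follows from regularity, and sufficiency from Lemma 3.1(a). □

## 5. Approximate Strong Duality

Without (4), some problems have no regular right-hand side at all. We now determine how large the multipliers must be if a small gap is allowed.

**Theorem 5.1.** Either let $K$ be any closed generating convex cone in a Banach space and put $q=1$, or let $K$ be the positive cone of $Z=L^q$ with $1<q<\infty$. For all data, there is a dense subset of the feasible right-hand sides whose members $f$ have the following property.

For each $N>0$ there is $M_N$ such that, for every properly efficient solution $\bar w$ of $(P_f)$ with $|F(\bar w)|\le N$ and every $\varepsilon\in(0,1]$, some $(p^*,\delta^*)\in\hat B$ with multiplier pair $(\lambda,\gamma)$ satisfies
$$F(\bar w)-\varepsilon\mathbf 1\le G(p^*,\delta^*)\le F(\bar w),\qquad\|\gamma\|\le M_N\,\varepsilon^{-(m-1)/(2q)}.$$

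We use the following monotone form of Ekeland's principle (cf. Refs. 16, 17).

**Lemma 5.1.** Let $H$ be a closed convex cone in a Banach space, let $g:H\to[0,M]$ be increasing with $M>0$, and let $\sigma>0$. Put $L=M/\sigma$. Then there is $k\in H$ with $\|k\|\le\sigma$ and $g(k+h)\le g(k)+L\|h\|$ for all $h\in H$.

**Proof.** Start with $k_0=0$, and put
$$\Delta_j=\sup_{h\in H}\{g(k_j+h)-g(k_j)-L\|h\|\}\in[0,M].$$
Choose $h_j\in H$ for which the expression in braces is at least $\Delta_j/2$, and set $k_{j+1}=k_j+h_j$. Summation gives $\sum_j(L\|h_j\|+\Delta_j/2)\le M$. Hence $\Delta_j\to0$, and $k_j$ converges to some $k\ge k_j$ with $\|k\|\le\sigma$. Finally, let $j\to\infty$ in
$$g(k+h)\le g(k_j)+L\|k-k_j+h\|+\Delta_j\le g(k)+L\|k-k_j+h\|+\Delta_j.\qquad\square$$

**Proof of Theorem 5.1.** The nonzero feasible right-hand sides are dense among all feasible ones. So fix a feasible $f_0\neq0$ and $0<\sigma<\|f_0\|$.

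*Step 1. Choice of $f$.* Let $\mu$ be the standard Gaussian measure on $\mathbb R^m$. With the notation (8), put $g_E=\int_Eg_{c,1}\,d\mu(c)$ for Borel sets $E\subseteq\mathbb R^m$. Since $\rho_c(f_0)$ grows at most linearly in $c$, each $g_E$ belongs to $\mathcal C$. It also satisfies (9).

Write $k\oplus h=(k^q+h^q)^{1/q}$, which means $k+h$ if $q=1$. If $q=1$, apply Lemma 5.1 to $g_{\mathbb R^m}$ on $K$. If $q>1$, apply it to $z\mapsto g_{\mathbb R^m}(z^{1/q})$ on $L^1_+$, with $\sigma^q$ in place of $\sigma$. We obtain $L$ and $k\in K$ with $\|k\|\le\sigma$ such that
$$g_E(k\oplus h)\le g_E(k)+L\|h\|^q,\qquad h\in K,\tag{10}$$
holds for $E=\mathbb R^m$. Since $g_{\mathbb R^m}-g_E$ is increasing, (10) holds for every $E$. Put $f=f_0-k$, which is feasible and nonzero.

*Step 2. An estimate on small sets.* For $t>0$ and $h\in K$ we have
$$k+h\le(1+t)\,(k\oplus t^{1/q-1}h).$$
This is clear for $q=1$. For $q>1$ it follows from convexity of the $q$-th power, applied to $\frac1{1+t}k+\frac t{1+t}\frac ht$.

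Replace $h$ by $sh$ and take $t=sa$, where $a>0$ and $0<s\le1$. By (9) and (10),
$$g_E(k+sh)\le(1+sa)\big(g_E(k)+Lsa^{1-q}\|h\|^q\big).$$
Concavity gives $g_E(k+h)-g_E(k)\le(g_E(k+sh)-g_E(k))/s$. Letting $s\downarrow0$, we obtain
$$g_E(k+h)-g_E(k)\le a\,g_E(k)+La^{1-q}\|h\|^q.$$

Now let $E$ lie in the ball $|c|\le N+3$, with $\mu(E)>0$, and let $R_N$ bound $\rho_c(f_0)$ on this ball. Then $g_E(k)\le R_N\mu(E)$. For $h\ne0$, the choice $a=\mu(E)^{-1/q}\|h\|$ yields
$$\frac1{\mu(E)}\int_E\big(\rho_c(f)-\rho_c(f-h)\big)\,d\mu\le(R_N+L)\,\mu(E)^{-1/q}\|h\|.\tag{11}$$

*Step 3. Averaging over a tube.* Let $\bar y=F(\bar w)$, and let $\lambda^0>0$ be a weight for $\bar w$ with $|\lambda^0|=1$. Put
$$E=\{\bar y-s\lambda^0+\xi:\ 1\le s\le2,\ \xi\perp\lambda^0,\ |\xi|\le\sqrt\varepsilon\}.$$
This compact set lies in the ball of Step 2. It satisfies $\mu(E)\ge b_N\varepsilon^{(m-1)/2}$, where $b_N>0$ depends only on $N$ and $m$.

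The half-space $\{y:(\lambda^0)^T(y-\bar y)\ge0\}$ contains $\mathcal P(f)$, so $\rho_c(f)\ge1$ on $E$. For $c=\bar y-s\lambda^0+\xi\in E$, put $z=\bar y-y(c)$. Then $(\lambda^0)^Tz\le0$, and therefore
$$\rho_c(f)\,\lambda(c)^Tz=(-z+s\lambda^0-\xi)^Tz\le-|z|^2+\sqrt\varepsilon\,|z|\le\varepsilon .$$
Thus $\lambda(c)^Ty(c)\ge\lambda(c)^T\bar y-\varepsilon$ on $E$.

Apply Lemma 3.2 to the normalized restriction of $\mu$ to $E$, using (11). It gives $\bar\lambda$ and $\gamma\in K^*$ with
$$\bar\lambda^T\bar y-\varepsilon\le d_f(\bar\lambda,\gamma)\le\bar\lambda^T\bar y,\qquad\|\gamma\|\le\kappa(R_N+L)\,b_N^{-1/q}\,\varepsilon^{-(m-1)/(2q)}.$$
The vectors $\lambda(c)$ are nonnegative, continuous in $c$ and equal to $\lambda^0$ on the axis of $E$. Hence $\bar\lambda>0$. They are unit vectors, so $\bar\lambda^T\mathbf 1\ge1$.

Dividing $(\bar\lambda,\gamma)$ by $\bar\lambda^T\mathbf 1$ therefore preserves both estimates. For the normalized pair, $d_f(\bar\lambda,\gamma)=\bar\lambda^T(\bar y-\Delta\mathbf 1)$ with some $\Delta\in[0,\varepsilon]$. Lemma 3.1(b) completes the proof. □

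No choice of the right-hand side can improve the exponent in general, even for linear problems with finite-dimensional controls.

**Theorem 5.2.** Let $m\ge2$, $1\le q<\infty$ and $Q=[1,2]^{m-1}$, and let $Z=L^q(Q)$ carry its positive cone. There are data with $U=\mathbb R^m$ and all $\alpha_i=0$ that have the following property.

For every feasible $f$ there are a properly efficient solution $\bar u$ and a constant $b>0$ such that, for all $\varepsilon>0$, every multiplier pair $(\lambda,\gamma)$ of a dual admissible point with $G\ge F(\bar u)-\varepsilon\mathbf 1$ satisfies
$$\|\gamma\|\ge b\,\varepsilon^{-(m-1)/(2q)}.$$

**Proof.** Let $\hat K=U$ and $Y=X_i=\{0\}$. For $u=(s,r)\in\mathbb R^{m-1}\times\mathbb R$ put
$$F(u)=(-s,r),\qquad(Bu)(\omega)=\omega^Ts-r,\quad\omega\in Q.$$
For feasible $f$, the function
$$\phi(s)=\operatorname*{ess\,sup}_{\omega\in Q}\big(\omega^Ts+f(\omega)\big)$$
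is finite, convex and Lipschitz, and its subgradients lie in $Q$. The restriction reads $r\ge\phi(s)$. Hence every point $(s,\phi(s))$ is properly efficient.

By Alexandrov's theorem, a finite convex function has a second-order expansion at almost every point. Choose such a point $s$, and put $\omega_0=\nabla\phi(s)$ and $\bar u=(s,\phi(s))$. Since $\phi$ is Lipschitz, there is $a>0$ with
$$\phi(s+\xi)\le\phi(s)+\omega_0^T\xi+a|\xi|^2\qquad\text{for all }\xi .$$
For almost every $\omega$, the inequality $\omega^T(s+\xi)+f(\omega)\le\phi(s+\xi)$ holds for all rational $\xi$, and hence for all $\xi$. Taking $\xi=(\omega-\omega_0)/(2a)$ gives
$$-(B\bar u+f)(\omega)\ge|\omega-\omega_0|^2/(4a).$$

Let $(\lambda,\gamma)$ be as in the theorem. By Lemma 3.1(a),
$$\lambda^TF(\bar u)-\varepsilon\le d_f(\lambda,\gamma)\le\lambda^TF(\bar u)+\langle\gamma,B\bar u+f\rangle .$$
Therefore $\int_Q|\omega-\omega_0|^2\gamma\,d\omega\le4a\varepsilon$.

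Finiteness of $d_f(\lambda,\gamma)$ forces $\lambda_m=\int_Q\gamma\,d\omega$ and $\lambda_i=\int_Q\omega_i\gamma\,d\omega$ for $i<m$. Since $\lambda^T\mathbf 1=1$, we get $\int_Q\gamma\,d\omega\ge1/(2m)$.

Put $R=(16am\varepsilon)^{1/2}$. The integral of $\gamma$ over $\{|\omega-\omega_0|>R\}$ is at most $1/(4m)$. Hölder's inequality on the remaining set gives
$$\frac1{4m}\le\|\gamma\|\,(2R)^{(m-1)/q},$$
which is the asserted bound. □

## References

1. WENDELL, R.E., and HURTER, A.P., *Location Theory, Dominance, and Convexity,* Operations Research, 21, pp. 314–320, 1973.

2. WANKA, G., *Multiobjective Control-Approximation Problems – Duality and Optimality,* Preprint 97-24, Technische Universität Chemnitz, 1997; Journal of Optimization Theory and Applications, 105, pp. 457–475, 2000. Theorem numbers refer to the preprint.

3. WANKA, G., and KRALLERT, U., *Duality for Optimal Control-Approximation Problems with Gauges,* Zeitschrift für Analysis und ihre Anwendungen, 18, pp. 491–504, 1999.

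4. BOŢ, R.I., GRAD, S.-M., and WANKA, G., *Duality in Vector Optimization,* Springer, Berlin, 2009.

5. BOŢ, R.I., CSETNEK, E.R., and WANKA, G., *Regularity Conditions via Quasi-Relative Interior in Convex Programming,* SIAM Journal on Optimization, 19, pp. 217–233, 2008.

6. JEYAKUMAR, V., *Constraint Qualifications Characterizing Lagrangian Duality in Convex Optimization,* Journal of Optimization Theory and Applications, 136, pp. 31–41, 2008.

7. JEYAKUMAR, V., LEE, G.M., and DINH, N., *New Sequential Lagrange Multiplier Conditions Characterizing Optimality without Constraint Qualification for Convex Programs,* SIAM Journal on Optimization, 14, pp. 534–547, 2003.

8. SUMIN, M.I., *Regularized Parametric Kuhn–Tucker Theorem in a Hilbert Space,* Computational Mathematics and Mathematical Physics, 51, pp. 1489–1509, 2011.

9. LIU, M., and PATAKI, G., *Exact Duals and Short Certificates of Infeasibility and Weak Infeasibility in Conic Linear Programming,* arXiv:1507.00290, 2015.

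10. HU, H., *An Exact Dual for Second-Order Cone Programming Using Only Lorentz-Cone Constraints,* arXiv:2609.06757, 2026.

11. ROCKAFELLAR, R.T., *Duality and Stability in Extremum Problems Involving Convex Functions,* Pacific Journal of Mathematics, 21, pp. 167–187, 1967.

12. BRØNDSTED, A., and ROCKAFELLAR, R.T., *On the Subdifferentiability of Convex Functions,* Proceedings of the American Mathematical Society, 16, pp. 605–611, 1965.

13. ARAUJO, A., and MONTEIRO, P.K., *Generic Non-Existence of Equilibria in Finance Models,* Journal of Mathematical Economics, 20, pp. 489–499, 1991.

14. ASIMOW, L., *Directed Banach Spaces of Affine Functions,* Transactions of the American Mathematical Society, 143, pp. 117–132, 1969.

15. WICKSTEAD, A.W., *Compact Subsets of Partially Ordered Banach Spaces,* Mathematische Annalen, 212, pp. 271–284, 1975.

16. EKELAND, I., *On the Variational Principle,* Journal of Mathematical Analysis and Applications, 47, pp. 324–353, 1974.

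17. BREZIS, H., and BROWDER, F.E., *A General Principle on Ordered Sets in Nonlinear Functional Analysis,* Advances in Mathematics, 21, pp. 355–364, 1976.

18. DUDLEY, R.M., *Metric Entropy of Some Classes of Sets with Differentiable Boundaries,* Journal of Approximation Theory, 10, pp. 227–236, 1974.

19. ALIPRANTIS, C.D., and TOURKY, R., *Cones and Duality,* American Mathematical Society, Providence, 2007.
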